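\documentclass{article}

\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage[letterpaper]{geometry}
\usepackage{enumitem}
\setenumerate{label=(\alph*)}
\usepackage{hyperref}

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\calF}{\mathcal{F}}
\newcommand*{\bfX}{\mathbf{X}}
\newcommand*{\bfY}{\mathbf{Y}}
\newcommand*{\bfa}{\mathbf{a}}
\newcommand*{\bfe}{\mathbf{e}}
\newcommand*{\bff}{\mathbf{f}}
\newcommand*{\bfg}{\mathbf{g}}
\newcommand*{\bfp}{\mathbf{p}}
\newcommand*{\bfq}{\mathbf{q}}
\newcommand*{\bft}{\mathbf{t}}
\newcommand*{\bfu}{\mathbf{u}}
\newcommand*{\bfw}{\mathbf{w}}
\newcommand*{\bfy}{\mathbf{y}}
\newcommand*{\bfz}{\mathbf{z}}
\newcommand*{\bfeps}{\bm{\varepsilon}}
\newcommand*{\bfxi}{\bm{\xi}}
\newcommand*{\wstar}{\mathbf{w}_{*}}
\newcommand*{\tran}{^{\mathsf{t}}}
\newcommand*{\inv}{^{-1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
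\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}

\title{A Gauss--Markov Theorem for Gradient Descent: The Optimal Trade-Off
Between Speed and Accuracy Under Data Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Reweighting the data can make stochastic gradient descent converge much
  faster, but to a worse estimator. We determine this trade-off for linear
  regression with uncorrelated noise, on every design and for every batch size.
  A semidefinite program, namely the Gauss--Markov problem with a constraint on
  the sensitivity to the labels, bounds from below the estimation risk after $k$
  iterations. The bound applies to all stable weightings that are independent of
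  the labels, however they vary over time. We then construct an annealed
  weighting that comes within a factor $1 + \delta$ of the bound after
  $O(k / \delta^2)$ iterations, times a logarithm that cannot be removed. The
  construction uses weight decay; without it, the factor is an absolute
  constant, and is again close to one for strong signals. The same weighting is
  optimal simultaneously for all unitarily invariant norms of the error matrix.
  In contrast, i.i.d.\ weights with arbitrary step-sizes can lose a factor of
  the order of the dimension, and this is the largest possible loss up to
  logarithms.
\end{abstract}

\section{Introduction}

Many choices made when training a model amount to assigning weights to data
points. Importance sampling decides how often a point is seen, a curriculum
decides when it is seen, and the step-size decides how far it may move the
parameter. Such weights serve two purposes. In optimization they improve the
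conditioning of the problem \cite{sv, nsw}. In statistics they reduce the
influence of unreliable observations, and the Gauss--Markov theorem identifies
inverse variances as the best choice.

Clara and Mash'al \cite{cm} recently studied both roles in one model. For linear
regression with i.i.d.\ random data weights, they show that the gradient descent
iterates cluster around a weighted least squares estimator. The mean weights
control both the rate of convergence and the risk of this estimator, and their
examples show that weights chosen for speed can be statistically very poor. This
raises the question that we answer here: \emph{given the design, the noise
levels, and a budget of $k$ iterations, how small can the risk be made by
weighting the data, and which weights achieve it?}

As posed, this is a non-convex control problem over products of $k$
non-commuting random matrices. We show that it nevertheless reduces to a convex
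problem in which time does not appear. The reduction is easiest to describe for
batch size one and $k \geq n$, where $n$ is the sample size. Scale all data
points to unit length and assign to a linear estimator $\bfY \mapsto A \bfY$ the
cost
\begin{align}
  \label{eq::cost}
  \mathrm{cost}(A) = \min\big\{\Tr(T) : T \mbox{ diagonal and } A\tran A
  \preceq T\big\}.
\end{align}
Let $F(k)$ be the smallest risk among linear estimators of cost at most $k$, and
let $R(k)$ be the smallest risk that stable weighted gradient descent, with
optional weight decay, can reach in $k$ iterations. Theorem \ref{thm::frontier}
states that
\begin{align}
  \label{eq::intro}
  F(k) \leq R(k) \qquad \mbox{and} \qquad R(N) \leq (1 + 7 \delta) \cdot F(k)
  \quad \mbox{for all } N \geq \frac{8 k}{\delta^2} \cdot \log
  \frac{R(0)}{\delta F(k)},
\end{align}
for every $\delta \leq 1/10$. There is no assumption on the design, and the
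constants involve neither a condition number nor the dimension. Up to a factor
$\pi / 2$, the cost \eqref{eq::cost} equals the largest squared displacement of
the estimate when each label is changed by at most one. In this sense, weighted
gradient descent can reach a given accuracy quickly precisely when a robust
linear estimator has that accuracy.

The weights behind \eqref{eq::intro} are explicit. Each data point keeps an
almost constant weight until an exponentially decreasing threshold reaches its
effective noise level, and is then phased out. Noisy points thereby determine
those directions that reliable points cannot determine in the time available,
after which the reliable points overwrite the other directions. This change over
time is essential. With i.i.d.\ weights and any step-sizes, reaching the same
risk in dimension $d$ can take of the order of $d / \log d$ times as long.

The main difficulty lies in the upper bound. The weighted Hessians of different
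iterations do not commute, and the labels are reused, so the gradient noise is
correlated with the current error. We deal with both through a comparison
principle (Lemma \ref{lem::step}), which bounds the spectrum of the error
matrix, in the sense of weak majorization, by $d$ separate scalar recursions.

Section \ref{sec::setup} introduces weighting schedules and the convex program.
Section \ref{sec::main} contains the matching lower and upper bounds. Section
\ref{sec::spec} treats uniform sampling, i.i.d.\ weights, and residual-dependent
weights. Section \ref{sec::disc} discusses limitations and open questions. All
proofs are given in the appendices.

\subsection{Related Work}

The closest work is \cite{cm}, whose Theorem 4.1 bounds the limiting risk of a
given i.i.d.\ weighting. It does not optimize over weightings or give lower
bounds on the number of iterations, and it names weights that depend on each
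other or on the iterates as an open direction. The tension between conditioning
and the choice of least squares solution also appears in \cite{nsw}. For
consistent systems, \cite{dsp} optimize the standard convergence bound of the
randomized Kaczmarz method over sampling probabilities by semidefinite
programming. For noisy systems, \cite{mm} and \cite{whiting} derive scalar
step-size schedules that optimize an error bound, and \cite{egw} analyze tail
averaging. These methods keep the relative weights of the data fixed over time.

Optimal sampling distributions for averaged stochastic gradient descent (SGD) on
fresh data are derived asymptotically in \cite{db}, and the order in which to
use sources of different noise is studied in \cite{scs}. Two recent papers
compute optimal data schedules in diffusion approximations. The first
\cite{zhu} considers two noise levels with a common power-law feature
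distribution, and the second \cite{wen} considers two sources with commuting
covariances. Both identify regimes in which the better data should come last.
Our result is consistent with this principle, but concerns the exact discrete
recursion on an arbitrary fixed design, with one control per data point and any
number of passes.

Several of our tools are classical. The energy inequality behind the lower bound
is the one underlying the $H^\infty$-optimality of the least mean squares filter
\cite{hsk}, and the use of stability to limit the speed of an algorithm appears
in \cite{cjy}. Minimizing variance under a sensitivity constraint is the theme
of bounded-influence estimation \cite{hampel, krasker} and of mixed $H^2 /
H^\infty$ filtering \cite{hk}. Simultaneous optimality for a family of spectral
criteria goes back to optimal design \cite{kiefer}. What is new, to our
knowledge, is that the energy inequality and the number of observations read are
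the \emph{only} obstructions for weighted gradient descent, together with the
schedule and the comparison principle that prove this.

\subsection{Notation}

Vectors are set in boldface, with Euclidean norm $\norm{\cdot}_2$. For a matrix
$A$, we write $A\tran$ for its transpose and $\norm{A}$ for its spectral norm.
The relation $A \preceq B$ means that $B - A$ is positive semi-definite. The
eigenvalues of a positive semi-definite matrix $V$ are $\lambda_1(V) \geq
\lambda_2(V) \geq \cdots$, and $\norm{V}_{(m)} = \sum_{j \leq m} \lambda_j(V)$
is its $m$-th Ky Fan norm. Thus $\norm{V}_{(1)} = \norm{V}$ and, in dimension
$d$, $\norm{V}_{(d)} = \Tr(V)$.

\section{Estimating Linear Predictors Under an Iteration Budget}
\label{sec::setup}

We observe $\bfY = X \wstar + \bfeps$, where the fixed $(n \times d)$-matrix $X$
has non-zero rows $\bfX_i\tran$.

\begin{assumption}
  \label{ass::model}
  The noise is centered, with $\E[\bfeps \bfeps\tran] = \diag(\sigma_1^2,
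  \ldots, \sigma_n^2)$ and $\E[\bfeps \wstar\tran] = 0$. The parameter satisfies
  $\E[\wstar \wstar\tran] = r^2 I$ for some $r > 0$.
\end{assumption}

Averaging over $\wstar$ prevents the weights from being tuned to the unknown
answer. Theorem \ref{thm::gm} gives the corresponding result for a deterministic
parameter.

\subsection{Weighting Schedules}

A \emph{schedule} consists of random non-negative diagonal matrices $W_0, W_1,
\ldots$ and deterministic weight decay parameters $\beta_\ell \geq 0$. It
generates the iterates
\begin{align}
  \label{eq::rec}
  \bfw_0 = \mathbf{0}, \qquad \bfw_{\ell + 1} = (1 - \beta_\ell) \cdot
  \bfw_\ell + X\tran W_\ell \big(\bfY - X \bfw_\ell\big).
\end{align}
The step-sizes are absorbed into the weights. The recursion of \cite{cm} is the
case $\beta_\ell = 0$ and $W_\ell = \alpha_\ell D_\ell^2$ with i.i.d.\ matrices
$D_\ell$. We call
\begin{align*}
  V_\ell = \E\big[(\bfw_\ell - \wstar) (\bfw_\ell - \wstar)\tran\big]
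\end{align*}
the error matrix, and its trace the risk.

Dividing $\bfX_i$ and $Y_i$ by $\norm{\bfX_i}_2$ while multiplying the
corresponding weights by $\norm{\bfX_i}_2^2$ leaves \eqref{eq::rec} unchanged.
We therefore assume $\norm{\bfX_i}_2 = 1$. After this normalization, the
$\sigma_i$ typically differ even if the original noise was homoscedastic. Since
the iterates remain in the row space of $X$, we also identify $\R^d$ with that
space. This removes a term of the risk that is the same for all schedules.

\begin{assumption}
  \label{ass::sched}
  Fix a batch size $b \geq 1$ and write $G_\ell = X\tran W_\ell X$.
  \begin{enumerate}
    \item Each $W_\ell$ is square-integrable and has at most $b$ non-zero
      entries.
    \item The $W_\ell$ are independent conditionally on some $\sigma$-field
      $\calF$. The weights and $\calF$ are jointly independent of $(\wstar,
      \bfeps)$.
    \item The steps are stable, meaning $\E[G_\ell^2 \mid \calF] \preceq
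      \E[G_\ell \mid \calF] \preceq (1 - \beta_\ell) \cdot I$.
  \end{enumerate}
\end{assumption}

We call such schedules \emph{admissible}. If $\calF$ is generated by all the
weights, then stability reads $G_\ell \preceq (1 - \beta_\ell) I$ and the
weights may depend on each other in any way. This covers cyclic orders,
reshuffling, data pruning, and arbitrary curricula designed with knowledge of
$X$ and the $\sigma_i$. If $\calF$ is trivial, we obtain independent and
possibly unbounded weights that are stable in mean square. We write $R(k)$ for
the infimum of $\Tr(V_k)$ over all admissible schedules with batch size $b$.

\subsection{Linear Estimators with Bounded Sensitivity}

For real $k \geq 1$, a \emph{$k$-budget} is a pair of vectors $\bft \in [0,
\infty)^n$ and $\bfq \in [0, 1]^n$ with the same support, such that
\begin{align}
  \label{eq::budget}
  \sum_{i = 1}^n t_i \leq k b, \qquad \sum_{i = 1}^n q_i \leq k b, \qquad
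  X\tran T X \preceq k \cdot I, \qquad \mbox{where } T = \diag(\bft).
\end{align}
Here $t_i$ represents the total weight given to the $i$-th point, and $q_i$ the
probability that it is used at all. A $(d \times n)$-matrix $A$ with columns
$\bfa_i$ is \emph{compatible} with the budget if $A\tran A \preceq T$. This
forces $\bfa_i = \mathbf{0}$ outside the support. Define
\begin{align}
  \label{eq::V}
  V(A, \bfq) = r^2 \cdot (I - A X) (I - A X)\tran + \sum_{i : q_i > 0}
  \frac{\sigma_i^2}{q_i} \cdot \bfa_i \bfa_i\tran,
\end{align}
which is the error matrix of $A \bfY$ when all $q_i$ equal one, and let
\begin{align}
  \label{eq::F}
  F(k) = \inf\big\{\Tr V(A, \bfq) : A \mbox{ is compatible with a $k$-budget }
  (\bft, \bfq)\big\}.
\end{align}
The objective is jointly convex, and Schur complements turn \eqref{eq::F} into a
semidefinite program whose size does not depend on $k$.

For $b = 1$ and $k \geq n$, we may take $q_i = 1$ on the support, and the
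constraints reduce to $\mathrm{cost}(A) \leq k$. Nesterov's theorem
\cite{nesterov} says that the semidefinite relaxation of maximizing a positive
semi-definite quadratic form over the cube is tight up to $\pi / 2$. Since
\eqref{eq::cost} is the dual of this relaxation,
\begin{align*}
  \max_{\norm{\bfy}_\infty \leq 1} \norm{A \bfy}_2^2 \leq \mathrm{cost}(A) \leq
  \frac{\pi}{2} \cdot \max_{\norm{\bfy}_\infty \leq 1} \norm{A \bfy}_2^2.
\end{align*}
This gives the interpretation of the cost as a sensitivity. It is not needed in
the proofs.

\section{Optimal Risk for Generic Weighting Schedules}
\label{sec::main}

Assumption \ref{ass::model} is in force unless stated otherwise.

\subsection{A Lower Bound for All Schedules}

The first result reduces an arbitrary schedule to $2n$ numbers and a matrix.

\begin{theorem}
  \label{thm::lower}
  Run an admissible schedule for $k$ iterations. Let $t_i = \sum_{\ell < k}
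  \E[W_{\ell, ii}]$, let $q_i$ be the probability that $W_{\ell, ii} > 0$ for
  some $\ell < k$, and let $A$ be the mean of the random linear map $\bfY
  \mapsto \bfw_k$. Then $(\bft, \bfq)$ is a $k$-budget, $A$ is compatible with
  it, and
  \begin{align*}
    V_k \succeq V(A, \bfq).
  \end{align*}
\end{theorem}

The proof also applies to deterministic convex combinations of the first $k$
iterates. Moderate over-relaxation only changes a constant. If Assumption
\ref{ass::sched}(c) is weakened to $\E[G_\ell^2 \mid \calF] \preceq \gamma
\E[G_\ell \mid \calF]$ and $\E[G_\ell \mid \calF] \preceq (\gamma - \beta_\ell)
I$ with $\gamma \in [1, 2)$, then the conclusion holds for the pair $(\bft / (2
- \gamma), \bfq)$, which is a $\gamma k / (2 - \gamma)$-budget.

\subsection{Annealed Weights and a Comparison Principle}

Theorem \ref{thm::lower} discards all information about the order in which the
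data are used. We now show that one particular order is essentially always best.
Fix a $k$-budget, an accuracy $\delta \in (0, 1/10]$, and a probability vector
$\bfp$ with $p_i \geq (t_i + q_i) / (2 k b)$. Such a vector exists by
\eqref{eq::budget}. For a \emph{level} $s \in (0, r^2]$, define a number $h$ and
a diagonal matrix $M$ by
\begin{align}
  \label{eq::weights}
  h = \frac{\delta s}{8 k}, \qquad M_{ii} = \frac{h}{\sigma_i^2 / q_i + s /
  t_i},
\end{align}
with $M_{ii} = 0$ outside the support. A \emph{step at level $s$} draws $b$
indices independently from $\bfp$ and adds $M_{ii} / (b p_i)$ to the weight of
the $i$-th point each time it is drawn. The mean weight matrix is thus $M$. The
step is taken either \emph{with decay}, meaning $\beta = h / r^2$, or
\emph{without decay}, meaning $\beta = 0$. The \emph{annealed schedule} takes
independent steps at the levels
\begin{align}
  \label{eq::levels}
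  s_\ell = r^2 \cdot \left(1 - \frac{\delta^2}{8 k}\right)^{\ell}, \qquad \ell
  \geq 0.
\end{align}
At high levels, $M$ is nearly proportional to $T$. At low levels, it is nearly
proportional to the inverse variances $q_i / \sigma_i^2$. The $i$-th point
starts to be phased out when $s_\ell$ passes $t_i \sigma_i^2 / q_i$.

The following comparison principle describes one step in terms of eigenvalues
alone. No relation between the eigenvectors of the error matrix and those of the
Hessian is required.

\begin{lemma}
  \label{lem::step}
  Independent steps at deterministic levels form an admissible schedule. Suppose
  that iteration $\ell$ of such a schedule is at level $s$, and let $\mu_1 \leq
  \cdots \leq \mu_d$ be the eigenvalues of $H = X\tran M X + \beta I$. Then $0
  \leq \mu_j \leq 1$. If $y_1, \ldots, y_d \geq s$ satisfy $\norm{V_\ell}_{(m)}
  \leq \sum_{j \leq m} y_j$ for all $m \leq d$, then
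  \begin{align*}
    \norm{V_{\ell + 1}}_{(m)} \leq \sum_{j = 1}^m \left(\big(1 - (1 - \delta)
    \mu_j\big) \cdot y_j + \frac{h}{1 - \delta}\right) \qquad \mbox{for all } m
    \leq d.
  \end{align*}
\end{lemma}

The weights \eqref{eq::weights} are inverse variances for a model in which the
noise has been inflated by $s / t_i$. A compatible estimator is insensitive to
this inflation: its error matrix grows by at most $s I$. The Gauss--Markov
theorem in the inflated model therefore converts the accuracy of \emph{any}
compatible estimator into lower bounds on all the $\mu_j$, at every level.
Combined with Lemma \ref{lem::step}, this gives our central estimate.

\begin{theorem}
  \label{thm::upper}
  Let $A$ be compatible with a $k$-budget $(\bft, \bfq)$ and write $v_j =
  \lambda_j\big(V(A, \bfq)\big)$. The annealed schedule for this budget
  satisfies the following for all $\ell \geq 0$ and $m \leq d$.
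  \begin{enumerate}
    \item With decay,
      \begin{align*}
        \norm{V_\ell}_{(m)} \leq (1 + 5 \delta) \cdot \sum_{j = 1}^m (v_j +
        s_\ell).
      \end{align*}
    \item Without decay,
      \begin{align*}
        \norm{V_\ell}_{(m)} \leq \sum_{j = 1}^m \left(1 + 5 \delta +
        \frac{5}{\delta} \cdot \min\left\{\frac{v_j + s_\ell}{r^2},
        \frac{1}{2}\right\}\right) \cdot (v_j + s_\ell).
      \end{align*}
  \end{enumerate}
  Both bounds remain valid if only $\E[\wstar \wstar\tran] \preceq r^2 I$.
\end{theorem}

The annealed schedule does not depend on $A$. Given any admissible schedule with
error matrix $V$ after $k$ iterations, we may read off its budget from Theorem
\ref{thm::lower} and anneal it. By part (a), the result is bounded by $(1 + 5
\delta) (V + s_\ell I)$ in every Ky Fan norm. Fan's dominance theorem
\cite[Chapter IV]{bhatia} extends this to every unitarily invariant norm.

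\subsection{The Trade-Off Between Iterations and Risk}

Taking traces in Theorems \ref{thm::lower} and \ref{thm::upper} answers the
question from the introduction.

\begin{theorem}
  \label{thm::frontier}
  \begin{enumerate}
    \item For every design and batch size, all integers $k, N \geq 1$, and every
      $\delta \in (0, 1/10]$,
      \begin{align*}
        F(k) \leq R(k) \qquad \mbox{and} \qquad R(N) \leq (1 + 5 \delta) \cdot
        \Big(F(k) + d r^2 e^{- \delta^2 N / (8 k)}\Big).
      \end{align*}
      The infimum of the risk over schedules without weight decay is at most $27
      \big(F(k) + d r^2 e^{- N / (800 k)}\big)$.
    \item For every $k \geq 4$, there is a design with $n = d = 2$ such that,
      for $b = 1$ and any noise level $\sigma_1 = \sigma_2 = \sigma$, we have
      $F(k) \leq k \sigma^2$ and $R(N) \geq r^2 e^{- 6 N / k}$ for all $N$.
  \end{enumerate}
\end{theorem}

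Since $R(0) = d r^2$, part (a) gives \eqref{eq::intro} whenever $F(k) > 0$. Part
(b) shows that the logarithm cannot be removed. As $\sigma \to 0$, coming within
a constant factor of $F(k)$ takes at least of the order of $k \log(R(0) / F(k))$
iterations.

We next consider a deterministic parameter. Let $R_*(N)$ be the infimum of
$\sup_{\norm{\wstar}_2 \leq r} \Tr(V_N)$ over admissible schedules without
weight decay. The relevant benchmark is the smallest variance of an unbiased
compatible estimator,
\begin{align*}
  U(k) = \inf\left\{\sum_{i : q_i > 0} \frac{\sigma_i^2}{q_i} \cdot
  \norm{\bfa_i}_2^2 : A X = I \mbox{ and } A \mbox{ is compatible with a
  $k$-budget } (\bft, \bfq)\right\},
\end{align*}
with $\inf \emptyset = \infty$.

\begin{theorem}
  \label{thm::gm}
  Let $\delta \in (0, 1/10]$ and let $k \geq 1$ be an integer.
  \begin{enumerate}
    \item We have $R_*(k) \geq \min\big\{\delta^2 r^2,\ (1 - \delta)^2 \cdot
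      U\big(k / (1 - \delta)^2\big)\big\}$.
    \item If $0 < U(k) \leq \delta^2 r^2$ and $N \geq 8 k \delta^{-2} \log\big(d
      r^2 / (\delta U(k))\big)$, then $R_*(N) \leq (1 + 13 \delta) \cdot U(k)$.
  \end{enumerate}
\end{theorem}

For large $k$, the constraints are inactive and $U(k)$ is the variance of the
best linear unbiased estimator. For smaller $k$, the ratio $U(k) / U(\infty)$ is
the statistical price of finishing early.

\section{Properties of Specific Weighting Schedules}
\label{sec::spec}

Theorem \ref{thm::upper} applies to every budget, so it can be used without
solving \eqref{eq::F}. For example, let $b = 1$, fix a number $\tau \geq 1$ of
passes, and take $k = n \tau$, $t_i = \tau$, $q_i = 1$, and $p_i = 1 / n$. The
annealed schedule is then uniformly sampled SGD, in which the $i$-th point
receives the step-size
\begin{align*}
  \frac{\delta}{8} \cdot \frac{s_\ell}{s_\ell + \tau \sigma_i^2}.
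\end{align*}
This rule needs no information about the geometry of the design. It nevertheless
competes with every single-sample schedule that has weights in $[0, 1]$ and
visits each point at most $\tau$ times, even if that schedule was tailored to
$X$. Indeed, Theorem \ref{thm::lower} gives $A\tran A \preceq \tau I$ for any
such competitor.

We now measure how much is lost by keeping the relative weights fixed. Let
$R_{\mathrm{iid}}(N)$ be the infimum of $\Tr(V_N)$ over admissible schedules of
the form $W_\ell = \alpha_\ell D_\ell^2$, with i.i.d.\ diagonal matrices
$D_\ell$ and arbitrary deterministic sequences $\alpha_\ell, \beta_\ell \geq 0$.

\begin{theorem}
  \label{thm::iid}
  Let $L \geq 1$ be an integer.
  \begin{enumerate}
    \item For every design and batch size, and all $k, N \geq 1$,
      \begin{align*}
        R_{\mathrm{iid}}(N) \leq 2 \left(1 + \frac{d}{L}\right) \cdot F(k) + d
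        r^2 e^{- N / (180 k L)}.
      \end{align*}
    \item For every $d \geq 3$, there are a problem with $n = 2 d - 2$, $b = 1$,
      and $r^2 = d$, and an integer $k$, such that
      \begin{align*}
        F(k) \leq 500 L \qquad \mbox{and} \qquad R_{\mathrm{iid}}(N) \geq
        \frac{d - 2}{32} \quad \mbox{for all } N \leq k L.
      \end{align*}
  \end{enumerate}
\end{theorem}

Thus, for $L \leq d$ and up to logarithms, i.i.d.\ weights that are given $L$
times as many iterations lose a factor $d / L$ in risk in the worst case. In
part (b), the annealed schedule reaches risk $O(L)$ in $O(k \log d)$ iterations,
with or without decay. Taking $L$ to be a large multiple of $\log d$ gives a gap
of order $d / \log d$ in risk at an equal number of iterations. Taking $L$ to be
a small multiple of $d$ gives the same gap in iterations at equal risk.

In the example, many noisy points are needed to determine a single direction
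quickly. Fixed weights that are large enough for this purpose spread the noise
of these points over about $d$ other directions. Decreasing the step-size does
not help, since it leaves the weighted least squares solution unchanged.

Finally, weights may depend on the current residuals. Consider the recursion
\begin{align}
  \label{eq::psi}
  \bfw_{\ell + 1} = (1 - \beta_\ell) \cdot \bfw_\ell + \sum_{i = 1}^n W_{\ell,
  ii} \cdot \psi_{\ell, i}\big(Y_i - \bfX_i\tran \bfw_\ell\big) \cdot \bfX_i,
\end{align}
in which a point with residual $x$ has its weight multiplied by $\psi_{\ell,
i}(x) / x$. Clipping gives Huber's robust weights, while soft thresholding
skips points that are already well fitted and favors the others. In the Gaussian
model, such rules do not improve the trade-off.

\begin{theorem}
  \label{thm::psi}
  Suppose that $(\wstar, \bfeps)$ is centered Gaussian, with all $\sigma_i > 0$.
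  Let the schedule be admissible, with $G_\ell \preceq (1 - \beta_\ell) I$
  almost surely, and let the functions $\psi_{\ell, i}$ be non-decreasing and
  $1$-Lipschitz. Then the iterates \eqref{eq::psi} satisfy $V_k \succeq V(A,
  \bfq)$ for some $A$ compatible with a $k$-budget $(\bft, \bfq)$. In
  particular, their risk is at least $F(k)$.
\end{theorem}

\section{Discussion and Outlook}
\label{sec::disc}

Our results describe what data weighting can achieve, and do not provide a
faster least squares solver. The annealed schedule is as cheap to run as
ordinary SGD, but it uses $r$ and the noise levels, and computing the best
budget can cost more than the regression itself. It would be useful to learn a
good budget during training. We also do not know whether the factor
$\delta^{-2}$ in the number of iterations is necessary.

As in \cite{cm}, we have measured the error in the parameter. The comparison
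principle controls the eigenvalues of the error matrix but not its eigenvectors,
so it does not identify the best weights for predicting under a given
anisotropic test distribution. Correlated noise is likewise not covered, since
the inflated model would then call for non-diagonal weights.

The lower bound concerns the recursions \eqref{eq::rec} and \eqref{eq::psi} with
stable steps. It does not apply to momentum, to individually unstable steps, to
methods that store auxiliary variables, or to weights that depend on the labels
in an unrestricted way. A natural next question is whether momentum methods also
admit a description like \eqref{eq::F}, with a different notion of sensitivity.

\appendix

\section{Proofs for Section \ref{sec::main}}

\subsection{Proof of Theorem \ref{thm::lower}}

We work with the relaxation parameter $\gamma \in [1, 2)$ introduced after the
theorem. The theorem itself is the case $\gamma = 1$.

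\paragraph{The budget.}
Since the rows of $X$ have unit length, $\Tr(W_\ell) = \Tr(G_\ell)$. The matrix
$G_\ell$ has rank at most $b$, so $\Tr(G_\ell)^2 \leq b \Tr(G_\ell^2)$. Hence
\begin{align}
  \label{eq::trace}
  \E\big[\Tr(G_\ell) \mid \calF\big]^2 \leq \E\big[\Tr(G_\ell)^2 \mid \calF\big]
  \leq b \cdot \E\big[\Tr(G_\ell^2) \mid \calF\big] \leq \gamma b \cdot
  \E\big[\Tr(G_\ell) \mid \calF\big],
\end{align}
which gives $\E[\Tr(W_\ell) \mid \calF] \leq \gamma b$. Summing over $\ell$
yields $\sum_i t_i \leq \gamma k b$, and stability yields $X\tran T X \preceq
\gamma k I$. At most $k b$ points are used, so $\sum_i q_i \leq k b$. Also, $t_i
> 0$ if and only if $q_i > 0$.

\paragraph{Compatibility.}
Write $\bfw_\ell = \widehat{A}_\ell \bfY$, where $\widehat{A}_\ell$ is a
function of $W_0, \ldots, W_{\ell - 1}$. This matrix is square-integrable, by
conditional independence and because \eqref{eq::trace} bounds the conditional
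second moments of the weights by a constant. Fix $\bfy \in \R^n$ and put
$\bfu_\ell = \E[\widehat{A}_\ell \mid \calF] \bfy$ and $\overline{W}_\ell =
\E[W_\ell \mid \calF]$. Conditional independence gives
\begin{align}
  \label{eq::mean}
  \bfu_{\ell + 1} = (1 - \beta_\ell) \cdot \bfu_\ell + X\tran \overline{W}_\ell
  \big(\bfy - X \bfu_\ell\big).
\end{align}
By Lemma \ref{lem::energy}, $\norm{\bfu_k}_2^2 \leq (2 - \gamma)\inv \sum_{\ell
< k} \bfy\tran \overline{W}_\ell \bfy$. Since $A \bfy = \E[\bfu_k]$, Jensen's
inequality gives $A\tran A \preceq T / (2 - \gamma)$. The same bound holds for
all earlier iterates and hence, by convexity, for their convex combinations.

\paragraph{The error matrix.}
Let $\widehat{\bfa}_i$ denote the columns of $\widehat{A} = \widehat{A}_k$. As
$\widehat{A}$ is independent of $(\wstar, \bfeps)$,
\begin{align}
  \label{eq::decomp}
  \E\big[(\widehat{A} \bfY - \wstar) (\widehat{A} \bfY - \wstar)\tran\big] = r^2
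  \cdot \E\big[(I - \widehat{A} X) (I - \widehat{A} X)\tran\big] + \sum_{i =
  1}^n \sigma_i^2 \cdot \E\big[\widehat{\bfa}_i \widehat{\bfa}_i\tran\big].
\end{align}
The first expectation on the right dominates $(I - A X) (I - A X)\tran$. The
vector $\widehat{\bfa}_i$ vanishes outside an event of probability $q_i$, so the
Cauchy--Schwarz inequality gives $\bfa_i \bfa_i\tran \preceq q_i \cdot
\E[\widehat{\bfa}_i \widehat{\bfa}_i\tran]$. Thus \eqref{eq::decomp} dominates
$V(A, \bfq)$. \qed

\subsection{Proof of Lemma \ref{lem::step}}

This proof uses the second moment of $\wstar$ only through $\E[\wstar
\wstar\tran] \preceq r^2 I$. Let $\eta_i = M_{ii} / (b p_i)$ be the weight added
by a draw of $i$, with $\eta_i = 0$ outside the support. From
\eqref{eq::weights}, we have $M_{ii} \leq \delta t_i / (8 k)$ and $\sigma_i^2
M_{ii} \leq h q_i$. Together with \eqref{eq::budget} and the lower bound on
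$p_i$, this shows
\begin{align}
  \label{eq::small}
  \eta_i \leq \frac{\delta}{4}, \qquad \sigma_i^2 \eta_i \leq \frac{\delta
  s}{4}, \qquad \sigma_i^2 M_{ii} \leq h, \qquad X\tran M X \preceq
  \frac{\delta}{8} \cdot I, \qquad \beta \leq \frac{\delta}{8}.
\end{align}
In particular, $0 \preceq H \preceq I$. As $G_\ell$ is a sum of $b$ i.i.d.\
matrices,
\begin{align*}
  \E[G_\ell^2] \preceq (X\tran M X)^2 + \sum_{i = 1}^n M_{ii} \eta_i \cdot
  \bfX_i \bfX_i\tran \preceq \frac{3 \delta}{8} \cdot X\tran M X \preceq
  \E[G_\ell].
\end{align*}
This proves admissibility with trivial $\calF$.

\paragraph{Step 1: Separating the sampling noise.}
Write $\bfe = \bfw_\ell - \wstar$, $V = V_\ell$, and $\lambda_j = \lambda_j(V)$.
Fix $m \leq d$, put $z = \max\{\lambda_m, s\}$, and let $P$ be the positive part
of $V - z I$. Then $V \preceq P + z I$, and $P$ has rank less than $m$.

Conditionally on $(\bfw_\ell, \wstar, \bfeps)$, the next error has mean
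\begin{align*}
  \overline{\bfe} = (I - H) \bfe + \bfxi, \qquad \mbox{where } \bfxi = X\tran M
  \bfeps - \beta \wstar.
\end{align*}
For both choices of $\beta$, we have $\beta^2 r^2 = h \beta$. Hence
\eqref{eq::small} implies
\begin{align}
  \label{eq::xi}
  \E[\bfxi \bfxi\tran] \preceq h \cdot X\tran M X + h \beta \cdot I = h H.
\end{align}
The conditional covariance of the next error is at most $\sum_i M_{ii} \eta_i
(\varepsilon_i - \bfX_i\tran \bfe)^2 \bfX_i \bfX_i\tran$. Using $\E[(
\varepsilon_i - \bfX_i\tran \bfe)^2] \leq 2 \sigma_i^2 + 2 \bfX_i\tran V \bfX_i$
and \eqref{eq::small}, its expectation is at most
\begin{align*}
  \frac{\delta}{2} \sum_{i = 1}^n M_{ii} \big(s + z + \bfX_i\tran P \bfX_i\big)
  \bfX_i \bfX_i\tran \preceq \delta z H + Q, \qquad \mbox{where } Q = \delta
  \sum_{i = 1}^n M_{ii} \big(\bfX_i\tran P \bfX_i\big) \bfX_i \bfX_i\tran.
\end{align*}
Consequently,
\begin{align}
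  \label{eq::split}
  V_{\ell + 1} \preceq \E\big[\overline{\bfe}\, \overline{\bfe}\tran\big] +
  \delta z H + Q, \qquad Q \succeq 0, \qquad \Tr(Q) \leq \delta \Tr(H P).
\end{align}

\paragraph{Step 2: The correlation between error and noise.}
Put $C = \E[\bfe \bfxi\tran]$, $h' = h / (1 - \delta)$, and $V' = P + (1 -
\delta) z I$. Since $V' \succeq (1 - \delta) V$, the bound \eqref{eq::xi} shows
that
\begin{align*}
  \begin{bmatrix} V' & C \\ C\tran & h' H \end{bmatrix}
\end{align*}
dominates the second moment of $\big((1 - \delta)^{1/2} \bfe,\ (1 -
\delta)^{-1/2} \bfxi\big)$. It is therefore positive semi-definite, and Lemma
\ref{lem::gram} applies to
\begin{align*}
  S = (I - H) V' (I - H) + (I - H) C + C\tran (I - H) + h' H.
\end{align*}
Together with the triangle inequality for the Ky Fan norm, it gives
\begin{align}
  \label{eq::S}
  \norm{S}_{(m)} &\leq \norm[\big]{(I - H)^{1/2} P (I - H)^{1/2} + (1 - \delta)
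  z (I - H)}_{(m)} + m h' \nonumber\\
  &\leq \Tr\big((I - H) P\big) + (1 - \delta) z \sum_{j = 1}^m (1 - \mu_j) + m
  h'.
\end{align}
As $V \preceq V' + \delta z I$, we have $\E[\overline{\bfe}\,
\overline{\bfe}\tran] \preceq S + \delta z (I - H)^2$. Further, $(I - H)^2 + H
\preceq I$. Hence \eqref{eq::split} yields $V_{\ell + 1} \preceq S + \delta z I
+ Q$, and \eqref{eq::S} leads to
\begin{align*}
  \norm{V_{\ell + 1}}_{(m)} \leq \Tr\Big(\big(I - (1 - \delta) H\big) P\Big) + z
  \sum_{j = 1}^m c_j + m h', \qquad \mbox{where } c_j = 1 - (1 - \delta) \mu_j.
\end{align*}

\paragraph{Step 3: Majorization.}
The numbers $c_1 \geq \cdots \geq c_d \geq 0$ are the eigenvalues of $I - (1 -
\delta) H$. By von Neumann's trace inequality, the trace in the last display is
at most $\sum_{j \leq m} c_j \max\{\lambda_j - z, 0\}$. For $j \leq m$, we have
$\max\{\lambda_j, z\} = \max\{\lambda_j, s\}$, so
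\begin{align*}
  \norm{V_{\ell + 1}}_{(m)} \leq \sum_{j = 1}^m c_j \max\{\lambda_j, s\} + m h'.
\end{align*}
Every partial sum of the sequence $\max\{\lambda_j, s\}$ is bounded by the
corresponding partial sum of the $y_j$. To see this, apply the hypothesis to the
initial indices with $\lambda_j \geq s$, and use $y_j \geq s$ for the rest. As
the $c_j$ are non-negative and non-increasing, summation by parts gives
$\sum_{j \leq m} c_j \max\{\lambda_j, s\} \leq \sum_{j \leq m} c_j y_j$. \qed

\subsection{Proof of Theorem \ref{thm::upper}}

We first relate the Hessian at level $s$ to the estimator $A$.

\begin{lemma}
  \label{lem::curv}
  At every level $s$, the $j$-th smallest eigenvalue of $X\tran M X + (h / r^2)
  I$ is at least $h / (v_j + s)$.
\end{lemma}

\begin{proof}
  Delete the data points outside the support, which changes neither $A X$ nor
  $X\tran M X$. Let $\Omega$ be diagonal with entries $\sigma_i^2 / q_i + s /
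  t_i$, so that $M = h \Omega\inv$. Compatibility means $\norm{A T^{-1/2}} \leq
  1$, and hence $A T\inv A\tran \preceq I$. The matrices
  \begin{align*}
    B = \begin{bmatrix} A \Omega^{1/2} & r (I - A X) \end{bmatrix}, \qquad Z =
    \begin{bmatrix} \Omega^{-1/2} X \\ r\inv I \end{bmatrix}
  \end{align*}
  satisfy $B Z = I$. Since $Z (Z\tran Z)\inv Z\tran$ is an orthogonal
  projection,
  \begin{align*}
    V(A, \bfq) + s I \succeq B B\tran \succeq B Z (Z\tran Z)\inv Z\tran B\tran =
    \big(X\tran \Omega\inv X + r^{-2} I\big)\inv.
  \end{align*}
  Comparing the $j$-th largest eigenvalues of both sides proves the claim.
\end{proof}

Let $h_\ell$ and $\mu_{\ell, j}$ be the values of $h$ and $\mu_j$ at level
$s_\ell$. Fix $j$ and consider the increasing maps
\begin{align*}
  \Psi_\ell(y) = \big(1 - (1 - \delta) \mu_{\ell, j}\big) \cdot y +
  \frac{h_\ell}{1 - \delta}.
\end{align*}
Since $V_0 \preceq r^2 I$, Lemma \ref{lem::step} and induction reduce the
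theorem to finding, for each $j$, a sequence $y_\ell$ that is bounded by the
$j$-th summand in the claim and satisfies
\begin{align}
  \label{eq::super}
  y_0 \geq r^2, \qquad y_\ell \geq s_\ell, \qquad \Psi_\ell(y_\ell) \leq
  y_{\ell + 1}.
\end{align}
Put $u_\ell = v_j + s_\ell$, so that $u_{\ell + 1} = u_\ell - \delta h_\ell$ by
\eqref{eq::levels}. The constant $\kappa = (1 - \delta)\inv (1 - 2 \delta)\inv$
satisfies
\begin{align}
  \label{eq::kappa}
  1 \leq \kappa \leq 1 + 5 \delta, \qquad (1 - \delta) \kappa - \frac{1}{1 -
  \delta} = \delta \kappa.
\end{align}

\paragraph{With decay.}
Lemma \ref{lem::curv} gives $\mu_{\ell, j} u_\ell \geq h_\ell$. By
\eqref{eq::kappa},
\begin{align}
  \label{eq::drift}
  \Psi_\ell(\kappa u_\ell) \leq \kappa u_\ell - \delta \kappa h_\ell.
\end{align}
The right-hand side equals $\kappa u_{\ell + 1}$, so $y_\ell = \kappa u_\ell$
satisfies \eqref{eq::super}. This proves (a).

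\paragraph{Without decay.}
Lemma \ref{lem::curv} now gives $\mu_{\ell, j} \geq h_\ell (u_\ell\inv -
r^{-2})$. Put $c = 5 / \delta$ and
\begin{align*}
  f(u) = \kappa u + \frac{c u^2}{r^2}, \qquad g_\ell = r^2 + \sum_{i < \ell}
  \frac{h_i}{1 - \delta}, \qquad y_\ell = \min\{f(u_\ell), g_\ell\}.
\end{align*}
Since $\sum_{i \geq 0} h_i = r^2 / \delta$, we have $g_\ell \leq 1.22\, r^2 /
\delta \leq c r^2 / 4$. Using $f$ when $u_\ell \leq r^2 / 2$ and $g_\ell$
otherwise shows that $y_\ell \leq \big(\kappa + c \min\{u_\ell / r^2,
1/2\}\big) u_\ell$, as required.

The first two conditions in \eqref{eq::super} are immediate, and $\mu_{\ell, j}
\geq 0$ gives $\Psi_\ell(y_\ell) \leq g_{\ell + 1}$. It remains to show that
$\Psi_\ell(y_\ell) \leq f(u_{\ell + 1})$. Let $x = u_\ell / r^2$. If $x > 1/2$,
then $u_{\ell + 1} \geq (1 - 1/800) u_\ell$ implies $f(u_{\ell + 1}) \geq 1.24\,
r^2 / \delta \geq g_{\ell + 1}$, which suffices. If $x \leq 1/2$, then
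\begin{align*}
  \mu_{\ell, j} f(u_\ell) \geq h_\ell (\kappa + c x) (1 - x) \geq h_\ell
  \big(\kappa + (c / 2 - \kappa) x\big).
\end{align*}
As $(1 - \delta) (c / 2 - \kappa) \geq 10 = 2 \delta c$, the identity in
\eqref{eq::kappa} and convexity of $f$ give
\begin{align*}
  \Psi_\ell(y_\ell) \leq \Psi_\ell\big(f(u_\ell)\big) \leq f(u_\ell) - \delta
  h_\ell (\kappa + 2 c x) = f(u_\ell) - \delta h_\ell f'(u_\ell) \leq f(u_{\ell
  + 1}).
\end{align*}
This proves (b). \qed

\subsection{Proof of Theorem \ref{thm::frontier}}

The lower bound in (a) follows by taking the trace in Theorem \ref{thm::lower}.
For the upper bounds, apply Theorem \ref{thm::upper} with $m = d$ and $s_N \leq
r^2 e^{- \delta^2 N / (8 k)}$, and take the infimum over $(A, \bft, \bfq)$.
Without decay, choose $\delta = 1/10$, so that the factor in Theorem
\ref{thm::upper}(b) is at most $26.5$.

For (b), take unit vectors with $\bfX_1\tran \bfX_2 = c = 1 - 2 / k$. The matrix
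$X\inv$ has squared norm $1 / (1 - c) = k / 2$, so it is compatible with the
$k$-budget $t_i = k / 2$, $q_i = 1$. Hence $F(k) \leq k \sigma^2$.

Now take any admissible schedule and consider \eqref{eq::mean} with $\bfy = (1,
-1)\tran$. Write $\bfy - X \bfu_\ell = (x_\ell, - x_\ell')\tran$ and
$\overline{W}_\ell = \diag(a, a')$. Stability implies $a, a' \leq 1 -
\beta_\ell$, and the recursion becomes
\begin{align*}
  x_{\ell + 1} = (1 - \beta_\ell - a) x_\ell + c a' x_\ell' + \beta_\ell, \qquad
  x_{\ell + 1}' = (1 - \beta_\ell - a') x_\ell' + c a x_\ell + \beta_\ell.
\end{align*}
Both sequences start at one and remain non-negative, and
\begin{align*}
  x_{\ell + 1} + x_{\ell + 1}' \geq c (1 - \beta_\ell) (x_\ell + x_\ell') + 2
  \beta_\ell.
\end{align*}
By induction, $x_N + x_N' \geq 2 c^N$. Let $A$ be the mean map after $N$
iterations. Taking expectations gives $\bfy\tran (I - X A) \bfy \geq 2 c^N$. The
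vector $\bfz = \bfX_1 - \bfX_2$ satisfies $\bfz = X\tran \bfy$, $X \bfz = (1 -
c) \bfy$, and $\norm{\bfz}_2^2 = 2 (1 - c)$. Therefore $\bfz\tran (I - A X) \bfz
\geq c^N \norm{\bfz}_2^2$. By Theorem \ref{thm::lower}, the risk is at least
$r^2 c^{2 N}$, which is at least $r^2 e^{- 6 N / k}$ for $k \geq 4$. \qed

\subsection{Proof of Theorem \ref{thm::gm}}

For (a), take $(A, \bft, \bfq)$ from Theorem \ref{thm::lower}; these objects
depend only on the schedule and on $X$. For deterministic $\wstar$, the argument
following \eqref{eq::decomp} gives
\begin{align*}
  \Tr(V_k) \geq \norm[\big]{(I - A X) \wstar}_2^2 + \sum_{i : q_i > 0}
  \frac{\sigma_i^2}{q_i} \cdot \norm{\bfa_i}_2^2.
\end{align*}
If $\norm{I - A X} > \delta$, then the supremum of the first term exceeds
$\delta^2 r^2$. Otherwise, $\norm{(A X)\inv} \leq (1 - \delta)\inv$. The matrix
$A' = (A X)\inv A$ then satisfies $A' X = I$ and is compatible with $\big(\bft /
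(1 - \delta)^2, \bfq\big)$, which is a $k / (1 - \delta)^2$-budget. Its columns
have length at most $\norm{\bfa_i}_2 / (1 - \delta)$, so the second term is at
least $(1 - \delta)^2 U\big(k / (1 - \delta)^2\big)$.

For (b), note that $\norm{\wstar}_2 \leq r$ implies $\wstar \wstar\tran \preceq
r^2 I$. Apply Theorem \ref{thm::upper}(b) along a minimizing sequence for
$U(k)$, and bound each $v_j$ inside the minimum by $\sum_j v_j$. Since $d s_N
\leq \delta U(k)$, we obtain
\begin{align*}
  R_*(N) \leq \left(1 + 5 \delta + \frac{5 (1 + \delta) U(k)}{\delta r^2}\right)
  (1 + \delta) \cdot U(k) \leq (1 + 10.5\, \delta) (1 + \delta) \cdot U(k) \leq
  (1 + 13 \delta) \cdot U(k).
\end{align*}
This completes the proof. \qed

\section{Proofs for Section \ref{sec::spec}}

\subsection{Proof of Theorem \ref{thm::iid}}

\paragraph{Part (a).}
Fix $\Phi > F(k)$ and choose $(A, \bft, \bfq)$ in \eqref{eq::F} with $\sum_j v_j
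\leq \Phi$. Take $\delta = 1/10$ and run all steps, with decay, at the same
level $s = \min\{\Phi / L, r^2\}$. These weights are i.i.d. Lemma
\ref{lem::curv} and $H \succeq (h / r^2) I$ give
\begin{align*}
  (1 - \delta) \mu_j \geq \frac{(1 - \delta) h}{\min\{\Phi + s, r^2\}} \geq
  \frac{(1 - \delta) \delta}{8 k (L + 1)} \geq \frac{1}{180 k L}.
\end{align*}
Together with \eqref{eq::drift}, this shows that $y_\ell = \kappa (v_j + s) +
r^2 e^{- \ell / (180 k L)}$ satisfies \eqref{eq::super} with $s_\ell = s$. Lemma
\ref{lem::step} now yields $\Tr(V_N) \leq \kappa (\Phi + d \Phi / L) + d r^2
e^{- N / (180 k L)}$. Let $\Phi$ decrease to $F(k)$.

\paragraph{Part (b): The design.}
Let $m = d - 2$, $\Lambda = 500 L$, $\theta = \Lambda^{-1/2}$, and $k = 13 m
\Lambda$. In an orthonormal basis $\bfe_1, \ldots, \bfe_m, \bff, \bfg$, take the
following data points, where $j = 1, \ldots, m$.
\begin{center}
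  \begin{tabular}{l|cccc}
    data point & $\bfe_j$ & $\bff$ & $\bff + \theta \bfe_j$ & $m^{-1/2} \sum_j
    \bfe_j + \theta \bfg$ \\ \hline
    label & $y_j$ & $y_0'$ & $y_j'$ & $y''$ \\
    noise variance & $1$ & $0$ & $0$ & $0$
  \end{tabular}
\end{center}
We do not normalize these points, whose squared lengths lie in $[1, 2]$. The
only resulting change is that the first constraint in \eqref{eq::budget} reads
$\sum_i t_i \norm{\bfX_i}_2^2 \leq k$. As $b = 1$, it implies the third.

Estimate the coefficient of $\bff$ by $y_0'$, that of $\bfe_j$ by $(y_j' - y_0')
/ \theta$, and that of $\bfg$ by $(y'' - m^{-1/2} \sum_j y_j) / \theta$. This
estimator is unbiased and has total variance $\Lambda$. Its squared length is at
most
\begin{align*}
  (1 + 2 m \Lambda) (y_0')^2 + 2 \Lambda \Big(\sum_{j = 1}^m (y_j')^2 + (y'')^2
  + \sum_{j = 1}^m y_j^2\Big).
\end{align*}
Taking these coefficients as the $t_i$ gives $\sum_i t_i \norm{\bfX_i}_2^2 \leq
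1 + 8 m \Lambda + 4 \Lambda \leq k$. Since also $n \leq k$, we may take $q_i =
1$ and conclude that $F(k) \leq \Lambda$.

\paragraph{Part (b): The lower bound.}
Run an i.i.d.\ schedule for $N \leq k L < m \Lambda^2 / 32$ iterations, and take
$A$ and $T$ from Theorem \ref{thm::lower}. Then $\Tr(T) \leq N$. If $\norm{I - A
X} > 1/2$, the risk is at least $r^2 / 4 \geq m / 32$. We may thus assume that
all singular values of $A X$ are at least $1/2$, so that
\begin{align}
  \label{eq::Gamma}
  \Gamma = X\tran T X \succeq (A X)\tran (A X) \succeq I / 4.
\end{align}
Every $\E[W_\ell]$ is a multiple of $T$. Taking expectations in \eqref{eq::rec}
over the independent weights therefore shows that $A = B X\tran T$ for some
matrix $B$. Hence $A = (A X) \Gamma\inv X\tran T$. Let $t_j$ and $t_j'$ be the
entries of $T$ belonging to $\bfe_j$ and $\bff + \theta \bfe_j$. The column of
$A$ belonging to the noisy point $\bfe_j$ is $t_j (A X) \Gamma\inv \bfe_j$, so
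Theorem \ref{thm::lower} gives
\begin{align}
  \label{eq::lev}
  \Tr(V_N) \geq \frac{1}{4} \sum_{j = 1}^m \big(t_j \cdot \bfe_j\tran \Gamma\inv
  \bfe_j\big)^2.
\end{align}

The vector $\bfz_j = \bfe_j - \bfg / (\theta \sqrt{m})$ has inner product $1$
with the point $\bfe_j$, inner product $\theta$ with the point $\bff + \theta
\bfe_j$, and is orthogonal to all other data points. By the Cauchy--Schwarz
inequality,
\begin{align*}
  \bfe_j\tran \Gamma\inv \bfe_j \geq \frac{(\bfe_j\tran
  \bfz_j)^2}{\bfz_j\tran \Gamma \bfz_j} = \frac{1}{t_j + \theta^2 t_j'}.
\end{align*}
Thus the $j$-th summand in \eqref{eq::lev} is at least $1/4$, unless $j$ belongs
to $J = \{j : t_j < \theta^2 t_j'\}$. Testing \eqref{eq::Gamma} with $\bfz =
\sum_{j \in J} \bfz_j$ yields
\begin{align*}
  \frac{\abs{J}^2 \Lambda}{4 m} \leq \frac{\norm{\bfz}_2^2}{4} \leq \bfz\tran
  \Gamma \bfz = \sum_{j \in J} \big(t_j + \theta^2 t_j'\big) \leq \frac{2
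  N}{\Lambda} < \frac{m \Lambda}{16}.
\end{align*}
Hence $\abs{J} < m / 2$, and \eqref{eq::lev} is at least $m / 32$. \qed

\subsection{Proof of Theorem \ref{thm::psi}}

Define the $k$-budget $(\bft, \bfq)$ as in Theorem \ref{thm::lower}. Condition
on the weights and let $\phi$ be the map from the labels to $\bfw_k$. The
difference of two runs of \eqref{eq::psi}, with labels $\bfy$ and $\bfy'$, obeys
\eqref{eq::rec} with labels $\bfy - \bfy'$. Its weights are the $W_{\ell, ii}$
multiplied by difference quotients of the $\psi_{\ell, i}$, which lie in $[0,
1]$. Lemma \ref{lem::energy} gives
\begin{align*}
  \norm[\big]{\phi(\bfy) - \phi(\bfy')}_2^2 \leq \sum_{\ell < k} (\bfy -
  \bfy')\tran W_\ell (\bfy - \bfy').
\end{align*}
Thus $\phi$ is Lipschitz, and its Jacobian $J$ satisfies $J\tran J \preceq
\sum_{\ell < k} W_\ell$ almost everywhere. The vector $\bfY$ has a density, so
we may define $\widehat{A}$ as the conditional mean of $J(\bfY)$. By Jensen's
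inequality, $\widehat{A}\tran \widehat{A} \preceq \sum_{\ell < k} W_\ell$. In
particular, the columns of $\widehat{A}$ belonging to unused points vanish, and
$A = \E[\widehat{A}]$ satisfies $A\tran A \preceq T$.

Gaussian integration by parts shows that, conditionally on the weights, every
coordinate of $\phi(\bfY) - \widehat{A} \bfY$ is orthogonal in $L^2$ to all
linear functions of $(\wstar, \bfeps)$. These include the coordinates of
$\widehat{A} \bfY - \wstar$. Hence $V_k$ dominates the matrix
\eqref{eq::decomp}, which in turn dominates $V(A, \bfq)$ as before. \qed

\section{Auxiliary Results}

We have used three standard facts about positive semi-definite matrices $A$ and
$B$, all of which can be found in \cite[Chapters III and IV]{bhatia}. If $A
\preceq B$, then $\lambda_j(A) \leq \lambda_j(B)$ for all $j$. The Ky Fan norms
satisfy the triangle inequality. Von Neumann's trace inequality states that
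$\Tr(A B) \leq \sum_j \lambda_j(A) \lambda_j(B)$.

\subsection{An Energy Inequality}

The following lemma is a block version of the energy inequality for the least
mean squares filter \cite{hsk}.

\begin{lemma}
  \label{lem::energy}
  Let $W$ be non-negative and diagonal, and let $\beta \geq 0$. Suppose that
  $X\tran W X + \beta I \preceq \gamma I$ for some $\gamma < 2$. Then, for all
  $\bfu$ and $\bfy$,
  \begin{align*}
    \norm[\big]{(1 - \beta) \bfu + X\tran W (\bfy - X \bfu)}_2^2 \leq
    \norm{\bfu}_2^2 + \frac{\bfy\tran W \bfy}{2 - \gamma}.
  \end{align*}
\end{lemma}

\begin{proof}
  Let $B = \begin{bmatrix} X\tran W^{1/2} & \sqrt{\beta} I \end{bmatrix}$, $\bfz
  = (W^{1/2} \bfy, \mathbf{0}) \in \R^{n + d}$, and $\bfa = \bfz - B\tran \bfu$.
  The left-hand side equals $\norm{\bfu + B \bfa}_2^2$. Since $\norm{B}^2 \leq
  \gamma$, it is at most
  \begin{align*}
    \norm{\bfu}_2^2 + 2 (\bfz - \bfa)\tran \bfa + \gamma \norm{\bfa}_2^2 =
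    \norm{\bfu}_2^2 + 2 \bfz\tran \bfa - (2 - \gamma) \norm{\bfa}_2^2.
  \end{align*}
  Maximizing over $\bfa$ proves the claim.
\end{proof}

\subsection{Eigenvalues of Correlated Sums}

The last lemma removes an unknown cross-covariance $C$ from an eigenvalue bound.

\begin{lemma}
  \label{lem::gram}
  Let $V$, $C$, and $H$ be $(d \times d)$-matrices with $0 \preceq H \preceq I$,
  let $h > 0$, and suppose that
  \begin{align*}
    \begin{bmatrix} V & C \\ C\tran & h H \end{bmatrix} \succeq 0.
  \end{align*}
  Then $S = (I - H) V (I - H) + (I - H) C + C\tran (I - H) + h H$ is positive
  semi-definite, and
  \begin{align*}
    \lambda_j(S) \leq \lambda_j\big((I - H)^{1/2} V (I - H)^{1/2}\big) + h
    \qquad \mbox{for all } j \leq d.
  \end{align*}
\end{lemma}

\begin{proof}
  Factoring the block matrix gives $(d \times 2 d)$-matrices $Z_1$ and $Z_2$
  with $Z_1 Z_1\tran = V$, $Z_1 Z_2\tran = C$, and $Z_2 Z_2\tran = h H$. The
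  range of $Z_2$ lies in the range of $H$. Multiplying by the pseudo-inverse of
  $H^{1/2}$ thus gives a matrix $K$ with $Z_2 = H^{1/2} K$ and $\norm{K}^2 \leq
  h$. Now $S = Z Z\tran$, where
  \begin{align*}
    Z = (I - H) Z_1 + Z_2 = \begin{bmatrix} (I - H)^{1/2} & H^{1/2}
    \end{bmatrix} \begin{bmatrix} (I - H)^{1/2} Z_1 \\ K \end{bmatrix}.
  \end{align*}
  The first factor has orthonormal rows, so
  \begin{align*}
    Z\tran Z \preceq Z_1\tran (I - H) Z_1 + K\tran K \preceq Z_1\tran (I - H)
    Z_1 + h I.
  \end{align*}
  The matrices $Z\tran Z$ and $S$ have the same non-zero eigenvalues, as do
  $Z_1\tran (I - H) Z_1$ and $(I - H)^{1/2} V (I - H)^{1/2}$. Monotonicity of
  the eigenvalues completes the proof.
\end{proof}

\end{document}
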